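# Approximation of Stochastic Singular Linear Systems by Normal Systems and Related Linear-Quadratic Cost Gaps under Finite and Infinite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-posed stochastic singular system $Edx=(Ax+Bu)dt+(Cx+Du)dW$, with constant coefficients and one Brownian motion, is a limit of normal systems of the same order $n$. The answer depends on what has to converge. The states can be made to converge in mean square on a finite horizon, for all square-integrable controls, if and only if the columns of $D$ are consistent initial values. For linear-quadratic tracking problems, assume that $\chi(s,\lambda)=\det(sE-A-\lambda C)$ is not identically zero. On the infinite horizon with a large discount rate, we give a necessary and sufficient algebraic condition. On a finite horizon, we prove that $\deg\chi+\operatorname{rank}F\le n$ is necessary, where $F$ is the feedthrough from control to state. It is also sufficient when every vector of $\operatorname{im}E$ is a consistent initial value. When the condition for a horizon fails, an explicit tracking problem on that horizon has value zero for the singular system, and value bounded away from zero for all nearby normal systems. Examples show that the three conditions are different.

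**Keywords.** Singular system, singular perturbation, linear-quadratic tracking, cost gap, infinite horizon.

**AMS subject classification.** 93E20, 60H10, 34A09, 93C70

## 1 Introduction

Singular systems, which go back to Rosenbrock [14], often enter a model through an idealization. A small inductance, mass or adjustment time is set to zero, and the leading matrix loses rank. For a regular deterministic system $E\dot x=Ax+Bu$ this step can be reversed, for instance by replacing $E$ with $E-\varepsilon A$. Such limits are studied in [1, 5, 7]. We consider the stochastic system
$$
E\,dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad Ex(0)=x_0, \tag{1.1}
$$
which is called *normal* if $E$ is invertible. Here the reverse step is less clear.

**Example 1.1.** For every $c\in\mathbb R$, the scalar equation $0=(u-x)dt+c(u-x)dW$ has the unique solution $x=u$. Replace its left-hand side by $\varepsilon\,dx$, and take $x(0)=0$, $u\equiv1$. Then
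$$
\mathbb E|x(t)-1|^2=\exp\big((c^2\varepsilon^{-2}-2\varepsilon^{-1})t\big).
$$
As $\varepsilon\downarrow0$, the error vanishes if $c=0$ and explodes otherwise.

Linear-quadratic (LQ) control of stochastic singular systems was studied in [15] under sufficient conditions for well-posedness. Li, Nie and Wu [9] treated strongly regular systems whose algebraic equations may contain noise, and reduced their LQ problems to normal ones of lower order. They also observed that state-dependent noise can make a nonregular system well-posed. Li, Wang and Wu [10] then characterized well-posedness in general. These works concern the singular equation itself.

Singularly perturbed stochastic LQ problems were studied by Dragan, Mukaidani and Shi [3] and by Goldys, Tessitore, Yang and Zhou [4]. They fix one family of systems and scale the fast noise by $\sqrt\varepsilon$, so the limiting algebraic equations contain no noise.

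We ask instead whether a given singular system is approximated by *some* sequence of normal systems, when all five matrices may be perturbed at arbitrary rates. We know of no earlier treatment of this question. For a well-posed system, the results are as follows.

- The states can converge in mean square for all square-integrable controls exactly when the columns of $D$ are consistent initial values. Otherwise, for each approximation and each $p>1$, some deterministic control gives states that are unbounded in $L^p$ (Theorem 3.1).
- On a finite horizon, the LQ tracking cost has a gap if $\deg\chi+\operatorname{rank}F>n$. This criterion is exact when $\chi\not\equiv0$ and all of $\operatorname{im}E$ is consistent (Theorem 4.1). The main difficulty is that nearby systems may grow exponentially on several unrelated scales.
- On the infinite horizon, for $\chi\not\equiv0$ and large discount rates, we find an exact criterion in terms of invariant subspaces (Theorem 5.1). For the class of [9] with stabilizable reduced equation, it also applies without discount.

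For example, suppose that the algebraic equations are $0=(x_2+B_2u)dt+C_{22}(x_2+B_2u)dW$, with $x_2\in\mathbb R^{l}$. The three criteria then read:

| What converges | Exact condition |
|---|---|
| States, for all square-integrable controls | $C_{22}B_2=0$ |
| Infinite-horizon LQ tracking problems (stabilizable case) | $C_{22}^{\,l}B_2=0$ |
| Finite-horizon LQ tracking problems | $\operatorname{rank}C_{22}^{\,l}+\operatorname{rank}B_2\le l$ |

Section 2 fixes the setting, and Section 3 treats the states. Sections 4 and 5 treat the finite and infinite horizons. Section 6 gives examples and Section 7 concludes. The appendix proves Proposition 4.1.

## 2 Notations and preliminaries

Let $W$ be a one-dimensional Brownian motion with its augmented filtration. Processes are progressively measurable and initial values are deterministic. We use the Hilbert spaces

- $\mathcal H[0,T]$, with $\|f\|^2=\mathbb E\int_0^T|f|^2dt$;
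- $\mathcal H_\beta$, for $\beta\ge0$, with $\|f\|_\beta^2=\mathbb E\int_0^\infty e^{-\beta t}|f|^2dt$.

The symbol $\mathcal H$ stands for either space.

Write $\Sigma=(E,A,B,C,D)$, where $E,A,C\in\mathbb R^{n\times n}$, $B,D\in\mathbb R^{n\times r}$ and $r\ge1$. A *pair of $\Sigma$ from $x_0$* is a locally square-integrable process $z=(x,u)$ such that $Ex=y$ a.e., where
$$
y(t)=x_0+\int_0^t(Ax+Bu)\,ds+\int_0^t(Cx+Du)\,dW .
$$
A *normal approximation* of $\Sigma$ is a sequence of normal systems $\Sigma_k$ of the same dimensions whose coefficients converge to those of $\Sigma$.

Let $\mathcal V$ be the largest subspace with $A\mathcal V+C\mathcal V\subset E\mathcal V$.

**Theorem 2.1** (Theorem 3.7, [10]). *Equation (1.1) has a unique solution for every $u\in\mathcal H[0,T]$ if and only if $x_0\in E\mathcal V$, $\mathcal V\cap\ker E=0$, and there is $F\in\mathbb R^{n\times r}$ such that*
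$$
EF=0,\qquad \operatorname{im}B_0+\operatorname{im}D_0\subset E\mathcal V,\quad\text{where } B_0=AF+B,\ \ D_0=CF+D. \tag{2.1}
$$
*The solution is $x=\xi+Fu$, where the $\mathcal V$-valued process $\xi$ solves the normal equation*
$$
E\,d\xi=(A\xi+B_0u)\,dt+(C\xi+D_0u)\,dW,\qquad E\xi(0)=x_0. \tag{2.2}
$$

Thus $E\mathcal V$ is the set of consistent initial values. Put
$$
\rho=\operatorname{rank}F,\qquad \chi(s,\lambda)=\det(sE-A-\lambda C).
$$
Degrees of polynomials are total degrees.

A normal equation $d\xi=(\bar A\xi+f)dt+(\bar C\xi+g)dW$ is *$\beta$-stable* if $P\bar A+\bar A^{\mathrm T}P+\bar C^{\mathrm T}P\bar C<\beta P$ for some $P>0$. This holds for all large $\beta$. By Itô's formula it implies
$$
\|\xi\|_\beta\le c\,(|\xi(0)|+\|f\|_\beta+\|g\|_\beta). \tag{2.3}
$$
We use the following assumptions.

- (H1) $\mathcal V\cap\ker E=0$, and (2.1) has a solution $F$.
- (H2) $\chi\not\equiv0$.
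- (H3) Some feedback $u=\Theta\xi$ makes (2.2) $\beta$-stable.

Assumption (H2) is weaker than regularity of the pencil $sE-A$. Assumption (H3) holds for all large $\beta$, and for $\beta=0$ it is mean-square stabilizability.

The *support* of a process is the smallest subspace in which it lies a.e.

**Lemma 2.1** (cf. Lemma 3.2, [10]). *Let $\mathcal E,\mathcal A,\mathcal C$ be matrices of the same size. Suppose that $\mathcal Ez(t)=y_0+\int_0^t\mathcal Az\,ds+\int_0^t\mathcal Cz\,dW$ a.e. on an interval starting at $0$. If $Z$ is the support of $z$ on that interval, then $y_0\in\mathcal EZ$ and $\mathcal AZ+\mathcal CZ\subset\mathcal EZ$.*

**Proof.** Let $w\perp\mathcal EZ$. The scalar product of $w$ with the right-hand side is a continuous semimartingale which vanishes. Hence $w^{\mathrm T}y_0=0$ and $w^{\mathrm T}\mathcal Az=w^{\mathrm T}\mathcal Cz=0$ a.e. □

**Problem (LQ).** Given $x_0\in E\mathcal V$, weights $Q>0$, $H\ge0$, and a reference $z^\circ\in\mathcal H$, minimize
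$$
\langle Q(z-z^\circ),z-z^\circ\rangle_{\mathcal H}+\mathbb E\big[y(T)^{\mathrm T}Hy(T)\big]
$$
over the pairs $z\in\mathcal H$ from $x_0$. On $\mathcal H_\beta$, we omit the terminal term and assume (H3) for $\Sigma$.

The same problem is posed for $\Sigma_k$, with $\inf\emptyset=\infty$. A normal approximation is *LQ-consistent on $\mathcal H$* if, for all such data, its values and optimal pairs converge to those of $\Sigma$. The next lemma is the usual argument for Mosco convergence [12].

**Lemma 2.2.** *Suppose that, for each $x_0\in E\mathcal V$, a dense subset of the pairs of $\Sigma$ from $x_0$ consists of limits in $\mathcal H$ of pairs of $\Sigma_k$ from $x_0$. Then $(\Sigma_k)$ is LQ-consistent.*

**Proof.** By density, every pair is such a limit. So the upper limit of the values is at most the value for $\Sigma$, and the optimal pairs of $\Sigma_k$ are bounded. Their weak limit points are pairs of $\Sigma$. By weak lower semicontinuity, the values converge and each limit point is the unique optimal pair. Each term of the cost must then converge separately. The first is a squared Hilbert norm, so the convergence is strong. □

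Fix $0<a_1<\dots<a_r<T/2$, and let $e_i$ denote the standard basis vectors. A *test pair* is a pair $\bar z=(\bar x,\bar u)\in\mathcal H$ of $\Sigma$ from $0$ with
$$
\bar u(t)=\sum_{i=1}^r e_i\mathbf 1_{\{t\ge a_i\}},\qquad 0\le t\le T/2.
$$
On $\mathcal H_\beta$ we obtain one by taking any $T$ and using the feedback of (H3) after $T/2$. By Theorem 2.1, $\mathbb E\bar z$ has the jump $(Fe_i,e_i)$ at $a_i$. We fix a test pair from now on.

**Definition 2.1.** The system $\Sigma$ has a *gap on $\mathcal H$* if there is $c>0$ such that $\|z-\bar z\|_{\mathcal H}^2\ge c$ for every pair $z$, from any initial value, of every normal system within distance $c$ of $\Sigma$.

In that case the problem with $x_0=0$, $Q=I$, $H=0$, $z^\circ=\bar z$ has value $0$ for $\Sigma$ and at least $c$ for all nearby normal systems. In particular, no normal approximation is LQ-consistent.

## 3 The approximation of singular linear SDE

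### 3.1 The case of square-integrable controls

**Theorem 3.1.** *Under (H1), the following are equivalent.*

1. *There is a normal approximation whose states converge in $\mathcal H[0,T]$ to the state of $\Sigma$, for every $x_0\in E\mathcal V$ and $u\in\mathcal H[0,T]$.*
2. *There are $p>1$ and a normal approximation such that $\sup_k\mathbb E\int_0^T|x_k|^pdt<\infty$ for $x_0=0$ and every deterministic $u\in L^2(0,T;\mathbb R^r)$.*
3. $\operatorname{im}D\subset E\mathcal V$.

**Proof.** Clearly (1) implies (2).

Assume (2), with $p\le2$ without loss of generality. By the uniform boundedness principle, $\|x_k\|_{L^p}\le M\|u\|_{L^2}$. Fix a unit vector $v$, and let $h_k$ be the uncontrolled state of $\Sigma_k$ with $E_kh_k(0)=D_kv$.

For fixed $k$, apply the control $u=\delta^{-1/2}v\mathbf 1_{[0,\delta]}$. As $\delta\downarrow0$,
$$
x_k(\delta)=\delta^{-1/2}W(\delta)\,E_k^{-1}D_kv+o(1)\quad\text{in }L^2(\Omega).
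$$
The later Brownian increments are independent of $W(\delta)$. Hence
$$
\mathbb E|W(1)|^p\cdot\mathbb E\int_0^{T/2}|h_k|^pdt\le M^p .
$$
It follows that the martingales
$$
N_k(t)=\int_0^tC_kh_k\,dW=E_kh_k(t)-D_kv-\int_0^tA_kh_k\,ds
$$
are bounded in $L^p((0,T/2)\times\Omega)$. Since $\mathbb E|N_k(t)|^p$ is nondecreasing, $N_k(T/4)$ is bounded in $L^p$. By the Doob and Burkholder–Davis–Gundy inequalities [13], $C_kh_k$ is bounded in $L^p(\Omega;L^2(0,T/4))$.

Along a subsequence, $h_k$ converges weakly in $L^p$ to some $h$, and $C_kh_k$ converges weakly to $Ch$ in the latter space. The Itô integral is a bounded linear map on the adapted elements of that space. Therefore
$$
Eh(t)=Dv+\int_0^tAh\,ds+\int_0^tCh\,dW\quad\text{a.e. on }[0,T/4].
$$
By Lemma 2.1, the support of $h$ lies in $\mathcal V$ and $Dv\in E\mathcal V$. This proves (3).

Now assume (3), and put $U=\operatorname{im}F$. Then $CU\subset E\mathcal V$ and $U\cap\mathcal V=0$. If $w\in U$ and $Aw\in E\mathcal V$, the maximality of $\mathcal V$ gives $w\in\mathcal V$, so $w=0$.

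Let $P$ be a projection onto $U$ which vanishes on $\mathcal V$. We have just shown that $E-\varepsilon AP$, a variant of the classical pencil regularization, is injective on $\mathcal V\oplus U$. Changing it by at most $\varepsilon$ on a complement gives an invertible matrix $E_\varepsilon$.

Substitution shows that the state of $(E_\varepsilon,A,B,C,D)$ is $\xi_\varepsilon+w_\varepsilon$, where $\varepsilon\dot w_\varepsilon=Fu-w_\varepsilon$, $w_\varepsilon(0)=0$, and the $\mathcal V$-valued process $\xi_\varepsilon$ solves
$$
E\,d\xi_\varepsilon=(A\xi_\varepsilon+B_0u)dt+\big(C\xi_\varepsilon+D_0u+C(w_\varepsilon-Fu)\big)dW,\qquad E\xi_\varepsilon(0)=x_0.
$$
Since $w_\varepsilon\to Fu$ in $\mathcal H[0,T]$, also $\xi_\varepsilon\to\xi$. This proves (1). □

### 3.2 The case of differentiable controls

By Lemma 2.2, LQ problems only require convergence for a dense set of controls. Call $u$ *differentiable* if $u(t)=\int_0^t\dot u\,ds$ with $u,\dot u\in\mathcal H$. Convolution with $\delta^{-1}e^{-t/\delta}$ shows that these controls are dense in $\mathcal H$.

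Suppose that $E,A,C$ are block upper triangular, with square diagonal blocks numbered $0,\dots,\ell$. The first and last blocks may be empty. Call a block $i<\ell$ *dynamic* if $E_{ii}$ is invertible. Call it *static* if it has size one and $(E_{ii},A_{ii},C_{ii})=(0,-1,0)$.

**Lemma 3.1.** *Suppose that:*

- *block $0$ is dynamic, every block $i<\ell$ is dynamic or static, and the dynamic blocks are $\beta$-stable;*
- *$EF=0$, and the last block row $F_\ell$ of $F$ vanishes;*
- *$x_0$, $B_0=AF+B$ and $D_0=CF+D$ vanish outside block row $0$.*

*Let $\xi$ solve (2.2) in block $0$. Put $E_\varepsilon=E+\operatorname{diag}(\varepsilon_iI)$, where $\varepsilon_i=0$ for dynamic blocks and $\varepsilon_i=\varepsilon^{2^i}$ otherwise. Then, for small $\varepsilon>0$, the system $(E_\varepsilon,A,B,C,D)$ is normal, and for differentiable $u$ its state satisfies*
$$
\|x_\varepsilon-\xi-Fu\|_\beta\le c\,\varepsilon\|\dot u\|_\beta. \tag{3.1}
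$$

**Proof.** The diagonal blocks $P_i=E_{ii}+\varepsilon_iI$ are invertible for small $\varepsilon$. The error $\zeta=x_\varepsilon-\xi-Fu$ solves
$$
E_\varepsilon d\zeta=\big(A\zeta-\operatorname{diag}(\varepsilon_iI)F\dot u\big)dt+C\zeta\,dW,\qquad\zeta(0)=0.
$$
Hence $\zeta_\ell=0$. For $i<\ell$, put $y_i=\zeta_i+P_i^{-1}\sum_{j>i}E_{ij}\zeta_j$. Then $P_i\,dy_i=(A_{ii}y_i+f_i)dt+(C_{ii}y_i+g_i)dW$, where
$$
f_i=\sum_{j>i}(A_{ij}-A_{ii}P_i^{-1}E_{ij})\zeta_j-\varepsilon_iF_i\dot u,\qquad
g_i=\sum_{j>i}(C_{ij}-C_{ii}P_i^{-1}E_{ij})\zeta_j .
$$
For a dynamic block, (2.3) gives $\|\zeta_i\|_\beta\le c\sum_{j>i}\|\zeta_j\|_\beta$. For a static block, Itô's formula gives $\|y_i\|_\beta^2\le\|f_i\|_\beta^2+\varepsilon_i^{-1}\|g_i\|_\beta^2$, so
$$
\|\zeta_i\|_\beta\le c\Big(\varepsilon_i\|\dot u\|_\beta+\varepsilon_i^{-1}\sum_{j>i}\|\zeta_j\|_\beta\Big).
$$
Backward induction yields $\|\zeta_i\|_\beta\le c\,\varepsilon^{2^i}\|\dot u\|_\beta$ for all $i$. □

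## 4 Finite-horizon LQ control problem

**Theorem 4.1.** *Assume (H1), and let $T>0$.*

1. *If $\deg\chi+\rho>n$, then $\Sigma$ has a gap on $\mathcal H[0,T]$.*
2. *If (H2) holds, $E\mathcal V=\operatorname{im}E$ and $\deg\chi+\rho\le n$, then $\Sigma$ has a normal approximation which is LQ-consistent on $\mathcal H[0,T]$.*

To prove (1), we study pairs converging to $\bar z$ in coordinates where their second-moment matrix is the identity. This normalization is modelled on the Gramian coordinates of realization theory [11].

A *model* on $[0,\tau]$, $\tau\ge T/2$, is a sequence of matrices $\mathcal E_k,\mathcal A_k,\mathcal C_k\in\mathbb R^{q\times m}$, maps $\pi_k=(\pi_k^x,\pi_k^u):\mathbb R^m\to\mathbb R^n\times\mathbb R^r$, and processes $z_k\in\mathcal H[0,\tau]$. We require that $m-q\le r$ and
$$
d(\mathcal E_kz_k+\eta_k^0)=(\mathcal A_kz_k+\eta_k^1)\,dt+(\mathcal C_kz_k+\eta_k^2)\,dW, \tag{4.1}
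$$
where $\eta_k^j\to0$ and $\pi_kz_k\to\bar z$ in $\mathcal H[0,\tau]$. Put
$$
X_k(t)=\mathbb E\int_0^tz_kz_k^{\mathrm T}ds,\qquad
\Gamma_k=\mathcal E_k\mathcal E_k^{\mathrm T}+\mathcal A_k\mathcal A_k^{\mathrm T}+\mathcal C_k\mathcal C_k^{\mathrm T},\qquad
\chi_k=\det\begin{pmatrix}s\mathcal E_k-\mathcal A_k-\lambda\mathcal C_k\\ \pi_k^u\end{pmatrix}.
$$
The last quantity is defined when $m-q=r$.

Suppose that $\Sigma$ has no gap. Then some normal approximation has pairs $z_k\to\bar z$. Let $Z_k$ be their supports on a given interval. By Lemma 2.1, the matrices $(E_k,0)$, $(A_k,B_k)$, $(C_k,D_k)$ restrict to maps from $Z_k$ to $(E_k,0)Z_k$. Along a subsequence these spaces have fixed dimensions $m$ and $q$. With $\pi_k$ the inclusion, we obtain a model with zero errors, the *restricted model*.

In this model $\mathcal E_k$ is onto. Its kernel $Z_k\cap(0\times\mathbb R^r)$ has dimension $m-q$ and is annihilated by $\pi_k^x$. If $m-q=r$, then
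$$
Z_k=S_k\times\mathbb R^r,\qquad \dim S_k=q,\qquad A_kS_k+C_kS_k\subset E_kS_k. \tag{4.2}
$$

In the normalized coordinates, Itô's formula will give the relations
$$
\Gamma=I,\qquad \mathcal A\mathcal E^{\mathrm T}+\mathcal E\mathcal A^{\mathrm T}+\mathcal C\mathcal C^{\mathrm T}\le\gamma\,\mathcal E\mathcal E^{\mathrm T}+\theta I,\qquad\gamma,\theta\ge0. \tag{4.3}
$$

**Lemma 4.1.** *If (4.3) holds, then for unit vectors $w$ and $\sigma=\gamma+1$,*
$$
|\mathcal C^{\mathrm T}w|^2\le(\gamma+2)|\mathcal E^{\mathrm T}w|+\theta,\qquad
(\sigma\mathcal E-\mathcal A)(\sigma\mathcal E-\mathcal A)^{\mathrm T}\ge(1-\sigma\theta)I.
$$

**Proof.** The first inequality follows from (4.3) and $|\mathcal E^{\mathrm T}w|,|\mathcal A^{\mathrm T}w|\le1$. By (4.3), the matrix on the left of the second is at least $\sigma\mathcal E\mathcal E^{\mathrm T}+\mathcal A\mathcal A^{\mathrm T}+\sigma\mathcal C\mathcal C^{\mathrm T}-\sigma\theta I$. □

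**Lemma 4.2.** *Let a model satisfy (4.3) with $\gamma_k$ bounded and $\theta_k\to0$. Suppose that $\pi_k$ is bounded and that $z_k$ is bounded in $\mathcal H[0,T/2]$. Then $m-q=r$, and every limit point $(\mathcal E,\mathcal A,\mathcal C,\pi)$ has the following properties.*

1. *The space $\pi(\ker\mathcal E)$ contains $(Fv,v)$ for all $v\in\mathbb R^r$.*
2. *In suitable bases, the restrictions of $\mathcal E,\mathcal A,\mathcal C$ to $\ker\pi^u$ are*
$$
\tilde E=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}*&0\\0&I\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}*&*\\0&0\end{pmatrix}. \tag{4.4}
$$

*In particular, the corresponding limit of $\chi_k$ is nonzero and has degree $\operatorname{rank}\mathcal E$.*

**Proof.** The limit satisfies (4.3) with $\theta=0$. Let $w\perp\operatorname{im}\mathcal E$. Lemma 4.1 gives $\mathcal C^{\mathrm T}w=0$, so $\operatorname{im}\mathcal C\subset\operatorname{im}\mathcal E$.

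The difference of the two sides in (4.3) is semidefinite, and its quadratic form vanishes at $w$. It therefore annihilates $w$, which means $\mathcal E\mathcal A^{\mathrm T}w=0$. Also $\mathcal A\mathcal A^{\mathrm T}w=w$, since $\Gamma=I$. Thus $\mathcal A$ maps $\ker\mathcal E$ onto $\mathbb R^q/\operatorname{im}\mathcal E$. The kernel
$$
\mathcal N=\{v\in\ker\mathcal E:\ \mathcal Av\in\operatorname{im}\mathcal E\}
$$
of this map has dimension $m-q\le r$.

Let $\mu$ be a weak limit point of $\mathbb Ez_k$ along the same subsequence. Then $(\mathcal E\mu)'=\mathcal A\mu$ in distributions, and $\pi\mu=\mathbb E\bar z$. So $\mathcal E\mu$ is continuous and $\mathcal A\mu\in\operatorname{im}\mathcal E$ a.e. Consequently $\mu$ is continuous modulo $\mathcal N$, and the jumps $(Fe_i,e_i)$ of $\mathbb E\bar z$ lie in $\pi\mathcal N$. This proves (1), $m-q=r$, and $\mathbb R^m=\ker\pi^u\oplus\mathcal N$.

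It follows that $\operatorname{im}\tilde E=\operatorname{im}\mathcal E$, and that $\tilde A$ maps $\ker\tilde E$ bijectively onto $\mathbb R^q/\operatorname{im}\tilde E$. Decompose the domain as $\tilde A^{-1}(\operatorname{im}\tilde E)\oplus\ker\tilde E$ and the target as $\operatorname{im}\tilde E\oplus\tilde A\ker\tilde E$. This gives (4.4). □

On a finite horizon, $\gamma_k$ measures the growth of $X_k$ and need not be bounded. Given a *scale* $\omega_k\to\infty$, call a sequence *moderate* if its norm is $O(\omega_k^N)$ for some $N$. Call it *negligible* if its norm is $O(\omega_k^{-N})$ for all $N$. The norm of a polynomial is that of its coefficient vector.

**Proposition 4.1.** *Let $T/2<\tau_0<\tau_1\le T$. Suppose that a model on $[0,\tau_1]$ has the following properties on some scale.*

- *(M1) The errors $\eta_k^j$ are negligible.*
- *(M2) The matrices $\mathcal E_k,\mathcal A_k,\mathcal C_k,\pi_k,\Gamma_k^{-1},X_k(\tau_1),X_k(\tau_0)^{-1}$ are moderate.*
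- *(M3) There are $\kappa$-dimensional subspaces $K_k$ on which $\mathcal E_k$ and $\pi_k^x$ are negligible.*

*Then $m-q=r$. Along a subsequence, $|\chi_k|^{-1}$ is moderate and $\chi_k/|\chi_k|$ converges to a polynomial of degree at most $m-\kappa-\rho$.*

The proof is given in Appendix A.

**Proof of Theorem 4.1.** (1) Suppose that there is no gap, and take pairs $z_k\to\bar z$. Their supports on $[0,t]$ increase with $t$. Among $n+r+2$ fixed times in $(T/2,T]$, two times $\tau_0<\tau_1$ therefore give the same support. Along a subsequence, these times do not depend on $k$.

In the restricted model on $[0,\tau_1]$, both $X_k(\tau_0)$ and $\Gamma_k$ are invertible. So (M1)–(M3) hold with $\kappa=m-q$, provided the scale grows fast enough. Proposition 4.1 gives (4.2), and shows that the normalized $\chi_k$ converge to a polynomial of degree at most $q-\rho$.

By (4.2), $\det(sE_k-A_k-\lambda C_k)$ is the product of $\chi_k$ and a polynomial of degree at most $n-q$. Normalize both factors and pass to the limit. We obtain $\deg\chi\le n-\rho$, a contradiction.

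(2) Here $\mathbb R^n=\mathcal V\oplus\ker E$. In adapted bases, $E=\operatorname{diag}(I,0)$ and $A,C$ are block upper triangular. By (H2), their lower diagonal blocks form a regular pencil $A_2+\lambda C_2$. By the Weierstrass form [2], we may assume that
$$
A_2=\operatorname{diag}(J,-I_\nu),\qquad C_2=\operatorname{diag}(I,N),
$$
with $N$ strictly upper triangular. Then $\deg\chi=n-\nu$, so $\rho\le\nu$.

The block rows of $F$ are $0,F_1,F_2$, where $F_2$ has $\nu$ rows. Since $\rho\le\nu$, there are $F_2^k\to F_2$ with $\ker F_2^k=\ker F$. Hence $F_1=Y_kF_2^k$ for some $Y_k$. Choose $\delta_k>0$ with $\delta_k(1+|Y_k|)\to0$, and put
$$
E^k=\begin{pmatrix}I&0&0\\0&\delta_kI&-\delta_kY_k\\0&0&0\end{pmatrix},\quad
F^k=\begin{pmatrix}0\\F_1\\F_2^k\end{pmatrix},\quad
B^k=B_0-AF^k,\quad D^k=D_0-CF^k .
$$
The systems $(E^k,A,B^k,C,D^k)$ converge to $\Sigma$, and $E^kF^k=0$. Each has two dynamic blocks followed by $\nu$ static blocks. Lemma 3.1 applies with an empty last block, a large $\beta$ depending on $k$, and the original process $\xi$.

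Extend $\dot u$ by zero after $T$, and choose $\varepsilon=\varepsilon(k)$ small enough. We obtain a normal approximation with
$$
\|x_k-\xi-F^ku\|\le k^{-1}\|\dot u\|\quad\text{in }\mathcal H[0,T]
$$
for all differentiable $u$ and all $x_0\in E\mathcal V$. Lemma 2.2 completes the proof. □

## 5 Infinite-horizon LQ control problem

Assume (H2), and choose real $s_0,\lambda_0$ such that $\Lambda=s_0E-A-\lambda_0C$ is invertible. Put $\hat E=\Lambda^{-1}E$ and $\hat C=\Lambda^{-1}C$. A subspace is *invariant* if both matrices preserve it. The smallest invariant subspace containing $\operatorname{im}F$ is
$$
\mathcal R=\operatorname{im}\big(F,\ \hat EF,\ \hat CF,\ \hat E^2F,\ \hat E\hat CF,\ \hat C\hat EF,\ \hat C^2F,\ \dots\big).
$$
Its *composition factors* are the successive quotients of a maximal chain of invariant subspaces. By the Jordan–Hölder theorem, they do not depend on the chain. We introduce the condition

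- (N) On every composition factor of $\mathcal R$, either $\hat E$ is invertible or $\hat E=\hat C=0$.

Since $\Lambda^{-1}A=s_0\hat E-\lambda_0\hat C-I$, these two kinds of factors are the dynamic and static blocks of Section 3.2.

Condition (N) does not depend on $(s_0,\lambda_0)$. Indeed, $S$ is invariant exactly when $S'=ES+AS+CS$ has the same dimension as $S$. The kind of a factor $S_2/S_1$ is determined by the maps $S_2/S_1\to S_2'/S_1'$ induced by $E$ and $C$.

Note also that $\Lambda\mathcal V=E\mathcal V$. So $\mathcal V$ is invariant and $\hat E$ is invertible on it.

**Theorem 5.1.** *Let $\beta\ge0$, and assume (H1)–(H3).*

1. *If (N) fails, then $\Sigma$ has a gap on $\mathcal H_\beta$.*
2. *If (N) holds and the dynamic factors of $(\mathcal V+\mathcal R)/\mathcal V$ are $\beta$-stable, then $\Sigma$ has a normal approximation which is LQ-consistent on $\mathcal H_\beta$. Only $E$ needs to be perturbed.*

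*In particular, under (H1) and (H2), condition (N) is necessary and sufficient for all sufficiently large $\beta$.*

**Proof.** (1) Suppose that there is no gap, and form the restricted model on $[0,\infty)$. Choose coordinates in $Z_k$ such that
$$
\mathbb E\int_0^\infty e^{-\beta t}z_kz_k^{\mathrm T}dt=I,
$$
and then normalize the rows so that $\Gamma_k=I$. The maps $\pi_k$ are bounded, because $\operatorname{tr}(\pi_k\pi_k^{\mathrm T})=\|\pi_kz_k\|_\beta^2$.

Apply Itô's formula to $e^{-\beta t}y_ky_k^{\mathrm T}$, where $y_k=\mathcal E_kz_k$. Let $t\to\infty$ along a sequence on which its expectation tends to zero. We get
$$
\mathcal A_k\mathcal E_k^{\mathrm T}+\mathcal E_k\mathcal A_k^{\mathrm T}+\mathcal C_k\mathcal C_k^{\mathrm T}
=\beta\,\mathcal E_k\mathcal E_k^{\mathrm T}-y_k(0)y_k(0)^{\mathrm T}.
$$
So (4.3) holds with $\gamma=\beta$ and $\theta=0$. Lemma 4.2 gives (4.2) and (4.4).

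Choose $(s_0,\lambda_0)$ so that both $\Lambda$ and $\tilde\Lambda=s_0\tilde E-\tilde A-\lambda_0\tilde C$ are invertible. For large $k$, define $\hat E_k,\hat C_k$ from $\Sigma_k$ with this choice. By (4.2) they preserve $S_k$. Along a subsequence, $S_k$ converges to an invariant subspace $S$. By Lemma 4.2(1), $S$ contains $\operatorname{im}F$, and hence $\mathcal R$.

Consider the trace on $S_k$ of any word in $\hat E_k,\hat C_k$. In the original coordinates, it converges to the trace on $S$ of the same word in $\hat E,\hat C$. In the normalized coordinates, $S_k$ is identified with $\ker\pi_k^u$, which converges to $\ker\pi^u$ because $\pi^u$ is onto. So the trace also converges to that of the same word in
$$
\tilde\Lambda^{-1}\tilde E=\begin{pmatrix}P&0\\0&0\end{pmatrix},\qquad
\tilde\Lambda^{-1}\tilde C=\begin{pmatrix}*&*\\0&0\end{pmatrix}, \tag{5.1}
$$
where $P$ is invertible.

In characteristic zero, two finite-dimensional modules with equal traces have the same composition factors [8, §7]. Every factor of (5.1) is dynamic or static. The same is therefore true of $S$ and of $\mathcal R$, so (N) holds.

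(2) Multiply the equation by $\Lambda^{-1}$. Refine the chain $0\subset\mathcal V\subset\mathcal V+\mathcal R\subset\mathbb R^n$ maximally between its two middle terms. The factors so obtained are among those of $\mathcal R$. In an adapted basis, all hypotheses of Lemma 3.1 hold, except possibly the $\beta$-stability of block $0$.

Choose $K$ with $K|_{\mathcal V}=\Theta$ and $KF=0$. The invertible substitution $x=(I+FK)x'$, $u=Kx'+v$ transforms the system into
$$
(E,\ A+B_0K,\ B,\ C+D_0K,\ D).
$$
It leaves $F,B_0,D_0$ unchanged, alters only block row $0$, and makes block $0$ $\beta$-stable.

By (2.3), the pairs with differentiable $v$ are dense. By Lemma 3.1, they are limits of pairs of normal systems. Undoing the substitution gives systems that differ from $\Sigma$ only in the leading matrix $E_\varepsilon(I-FK)$, which tends to $E$. Lemma 2.2 now applies. □

We next specialize to systems in the form of [9, Theorem 3.2], namely
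$$
E=\begin{pmatrix}I_h&0\\0&G\end{pmatrix},\ \
A=\begin{pmatrix}A_1&0\\0&I_l\end{pmatrix},\ \
C=\begin{pmatrix}C_{11}&C_{12}\\0&C_{22}\end{pmatrix},\ \
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\ \
D=\begin{pmatrix}D_1\\C_{22}B_2\end{pmatrix},
$$
where $G$ is nilpotent and $GB_2=0$.

**Corollary 5.1.** *For such a system, the following hold.*

1. *The statements of Theorem 3.1 hold if and only if $C_{22}B_2=0$.*
2. *For any $\beta\ge0$ satisfying (H3), an LQ-consistent approximation on $\mathcal H_\beta$ exists if and only if every product of $l$ factors from $\{G,C_{22}\}$ annihilates $B_2$.*
3. *If $G=0$, an LQ-consistent approximation on $\mathcal H[0,T]$ exists if and only if $\operatorname{rank}C_{22}^{\,l}+\operatorname{rank}B_2\le l$.*

**Proof.** The projection $V_2$ of $\mathcal V$ onto the second block satisfies $V_2\subset GV_2$, so it is zero. Hence $\mathcal V=\mathbb R^h\times0$, the block rows of $F$ are $0$ and $-B_2$, and (H1), (H2) hold. This gives (1).

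The invariant subspaces of $\mathbb R^n/\mathcal V$ are those preserved by $G$ and $C_{22}$. Since $G$ is nilpotent, none of the factors is dynamic. So (N) says that $G$ and $C_{22}$ are simultaneously strictly triangularizable on the subspace they generate from $\operatorname{im}B_2$. This is the condition in (2).

If $G=0$, then $E\mathcal V=\operatorname{im}E$ and $\deg\chi=h+\operatorname{rank}C_{22}^{\,l}$. This gives (3). □

**Remark 5.1.** The substitution $u=Kx+v$ preserves normal approximations and the class of Problems (LQ). Theorems 4.1 and 5.1 therefore also apply to systems which become well-posed only after such a feedback, as in [9, Section 4].

## 6 Examples

**Example 6.1.** Consider in $\mathbb R^2$ the equation
$$
0=(x-e_2u)\,dt+C(x-e_2u)\,dW .
$$
For every $C$ its solution is $x=(0,u)^{\mathrm T}$, so its LQ problems do not depend on $C$. Corollary 5.1 decides which approximations exist.

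| $C$ | States | LQ on $\mathcal H_\beta$ | LQ on $\mathcal H[0,T]$ |
|---|---|---|---|
| $0$ | yes | yes | yes |
| $e_1e_2^{\mathrm T}$ | no | yes | yes |
| $\operatorname{diag}(0,1)$ | no | gap | yes |
| $I_2$ | no | gap | gap |

The scalar equation for $x_2$ in the third row has a finite-horizon gap by Theorem 4.1(1), as does Example 1.1 with $c\ne0$. Adjoining the uncoupled equation $0=x_1dt$ removes that gap.

**Example 6.2.** The nonregular system of [9, Example 3.1] has
$$
E=e_2e_3^{\mathrm T},\quad A=\operatorname{diag}(0,1,1),\quad B=e_2,\quad C=I_3,\quad D=e_1+e_2.
$$
Here $\mathcal V=0$, $F=-(e_1+e_2)$ and $\chi=-\lambda(1+\lambda)^2$. Thus $\deg\chi+\rho=4>3$. The system has a gap on every finite horizon and, by restriction, on every $\mathcal H_\beta$.

**Example 6.3.** The restriction $p>1$ in Theorem 3.1 is sharp. Consider
$$
\varepsilon\,dx_1=(u-x_1)dt,\qquad dx_2=(u-x_1)dW,\qquad \varepsilon\,dx_3=(x_2-x_3)dt+x_3dW,
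$$
starting from zero. For $\varepsilon=0$, (H1) holds with $\mathcal V=0$ and $F=e_1$, but $D=e_2\notin E\mathcal V$.

As $\varepsilon\downarrow0$, we have $x_1\to u$ and $x_2\to0$ in $\mathcal H[0,T]$. Moreover,
$$
x_3(t)=\varepsilon^{-1}\int_0^t\Phi(t,s)x_2(s)\,ds,
$$
where the fundamental solution $\Phi(t,s)$ is positive, is independent of $x_2(s)$, and has mean $e^{-(t-s)/\varepsilon}$. Hence $\|x_3\|_{L^1}\le\|x_2\|_{L^1}\to0$. The states thus converge in $L^1((0,T)\times\Omega)$ for every $u\in\mathcal H[0,T]$.

## 7 Conclusions

Well-posedness does not make a stochastic singular system a limit of normal systems. Convergence of states, of finite-horizon tracking problems and of infinite-horizon tracking problems is governed by three different algebraic conditions. The gaps we obtain concern costs with a reference signal, and are uniform over all nearby normal systems.

Three cases of the LQ question are not settled here: systems with $\chi\equiv0$; finite-horizon sufficiency when $E\mathcal V\ne\operatorname{im}E$; and discount rates too small for the stability assumptions of Theorem 5.1.

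## Appendix A

**Proof of Proposition 4.1.** We use induction on $m$. No model has $m=0$, since $\bar z\ne0$. We pass to subsequences freely and often omit $k$. Along a subsequence, any nonnegative sequence either is negligible or has a moderate reciprocal.

*Step 1: choice of a time.* On $[\tau_0,\tau_1]$, put $g(t)=\log\det X(t)-\log\det X(\tau_0)$. This function is nondecreasing and absolutely continuous, with
$$
g'=\operatorname{tr}(X^{-1}X'),\qquad \int_{\tau_0}^{\tau_1}\frac{g'}{(1+g)^2}\,dt\le1.
$$
We argue as in Borel's growth lemma (see [6]). Let $c=3/(\tau_1-\tau_0)$. By Markov's inequality, there is $t_k\in(\tau_0,\tau_1)$ with
$$
g'(t_k)\le c\,(1+g(t_k))^2,\qquad \mathbb E|\eta^0(t_k)|^2\le c\,\|\eta^0\|^2 .
$$
We may also require that $X'=\mathbb E[zz^{\mathrm T}]$ at $t_k$, and that $\mathcal Ez+\eta^0$ agrees there with its continuous version $y$. Put $g_k=g(t_k)$. By (M2), $g_k=O(\log\omega_k)$.

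Change coordinates so that $X(t_k)=I$, and then normalize the rows so that $\Gamma=I$. These changes and their inverses are moderate, so they affect neither the hypotheses nor the conclusion. Now $\pi_k$ is bounded, because $\operatorname{tr}(\pi\pi^{\mathrm T})=\mathbb E\int_0^{t_k}|\pi z|^2dt$.

Up to negligible terms, Itô's formula for $yy^{\mathrm T}$ gives
$$
\mathcal A\mathcal E^{\mathrm T}+\mathcal E\mathcal A^{\mathrm T}+\mathcal C\mathcal C^{\mathrm T}
\le\mathbb E\big[y(t_k)y(t_k)^{\mathrm T}\big]
\le2\,\mathcal EX'(t_k)\mathcal E^{\mathrm T}\le2g'(t_k)\,\mathcal E\mathcal E^{\mathrm T}.
$$
Thus (4.3) holds with $\gamma_k=2c(1+g_k)^2$ and $\theta_k$ negligible.

*Step 2: the case of bounded $g_k$.* Lemma 4.2 applies. It gives $m-q=r$ and a nonzero limit of $\chi_k$ of degree $\operatorname{rank}\mathcal E$. In the limit, the restriction of $\pi^x$ to $\ker\mathcal E$ has rank at least $\rho$. By (M3), its kernel has dimension at least $\kappa$. So $\operatorname{rank}\mathcal E\le m-\kappa-\rho$, as required.

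*Step 3: reduction when $g_k\to\infty$.* From now on we use $g_k$ as the scale. Since $g_k=O(\log\omega_k)$, sequences negligible on the old scale remain negligible. Sequences moderate on the new scale are moderate on the old one.

We have $\det X(\tau_0)=e^{-g_k}$. So $X(t)$ has a negligible eigenvalue for every $t\le\tau_0$. Among $m+1$ fixed times in $(T/2,\tau_0]$, there are two, $\tau_0'<\tau_1'$, at which $X$ has the same number $m_1<m$ of non-negligible eigenvalues.

Rotate the coordinates to diagonalize $X(\tau_1')$. Then $z=(z_1,z_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, with $z_2$ negligible in $\mathcal H[0,\tau_1']$. Hence $X(\tau_0')$ differs negligibly from $\operatorname{diag}(X_{11}(\tau_0'),0)$. Counting eigenvalues shows that $X_{11}(\tau_0')^{-1}$ is moderate.

Place the first $m_1$ columns of $\mathcal E,\mathcal A,\mathcal C$ side by side. Rotate the rows according to the singular value decomposition of this $q\times3m_1$ matrix. This splits $q=q_1+q_2$ so that $\mathcal E_{21},\mathcal A_{21},\mathcal C_{21}$ are negligible, while
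$$
\mathcal E_{11}\mathcal E_{11}^{\mathrm T}+\mathcal A_{11}\mathcal A_{11}^{\mathrm T}+\mathcal C_{11}\mathcal C_{11}^{\mathrm T}
$$
has a moderate inverse.

Put $\sigma_k=\gamma_k+1$, which is moderate. By Lemma 4.1, for large $k$,
$$
(\sigma_k\mathcal E_{22}-\mathcal A_{22})(\sigma_k\mathcal E_{22}-\mathcal A_{22})^{\mathrm T}\ge\tfrac14I. \tag{A.1}
$$
Thus $q_2\le m_2$, and $m_1-q_1\le m-q\le r$.

Let $\pi_1$ be the restriction of $\pi$ to the first block, and absorb the terms containing $z_2$ into the errors. Then $(\mathcal E_{11},\mathcal A_{11},\mathcal C_{11},\pi_1,z_1)$ is a model satisfying (M1) and (M2) at the times $\tau_0',\tau_1'$.

It remains to check (M3). Let $\mathcal E_{22}$ have $m_2-\nu$ non-negligible singular values. Let $K'$ consist of those $v=(v_1,v_2)\in K_k$ for which $v_2$ lies in the span of the corresponding right singular vectors. Then $\dim K'\ge\kappa-\nu$.

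Uniformly over unit vectors $v\in K'$, the vector $\mathcal E_{22}v_2=(\mathcal Ev)_2-\mathcal E_{21}v_1$ is negligible, and hence so is $v_2$. Therefore $v\mapsto v_1$ is injective on $K'$, and $\mathcal E_{11}$ and $\pi_1^x$ are negligible on its image. The smaller model satisfies (M3) with $\kappa_1=\max(\kappa-\nu,0)$.

*Step 4: counting degrees.* The induction hypothesis gives $m_1-q_1=r$. Hence $m-q=r$ and $m_2=q_2$. If $\chi_k^{(1)}$ is the polynomial of the smaller model, then $|\chi_k^{(1)}|^{-1}$ is moderate, and its normalized limit has degree at most $m_1-\kappa_1-\rho$.

Put $\psi_k=\det(s\mathcal E_{22}-\mathcal A_{22}-\lambda\mathcal C_{22})$. By (A.1), $|\psi_k(\sigma_k,0)|\ge2^{-m_2}$, so $|\psi_k|^{-1}$ is moderate.

After a rotation of the last $q_2$ rows, $\nu$ of these rows of $\mathcal E$ are negligible. By Lemma 4.1, the same rows of $\mathcal C$ are negligible. So the coefficients of $\psi_k$ of degree greater than $m_2-\nu$ are negligible, and its normalized limit has degree at most $m_2-\nu$.

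Finally, $\chi_k$ differs negligibly from $\pm\chi_k^{(1)}\psi_k$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Therefore $|\chi_k|^{-1}$ is moderate, and the normalized limit of $\chi_k$ has degree at most
$$
(m_1-\kappa_1-\rho)+(m_2-\nu)\le m-\kappa-\rho .
$$
This completes the induction. □
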